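\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\Sb}{\bar S}
\newcommand{\e}{\varepsilon}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\KK}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Simultaneous harvesting and seeding]{Simultaneous harvesting and seeding of interacting stochastic populations: a nonlocal HJB equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
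We study the harvesting-seeding problem of Hening, Tran, Phan and Yin for interacting species with density-dependent prices. Their main theorem states that the value function is a viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation with gradient constraints. We show that this equation is in general incomplete, because harvesting one species and seeding another at the same instant can earn more than any gradual adjustment.

We add a nonlocal term to the equation. For locally Lipschitz dynamics and continuous prices, with seeding costs at least as large as harvesting prices, the value function solves the new equation whenever it is finite. The prices need not be monotone. If costs and prices are uniformly separated, the solution is unique on bounded boxes. Under a growth condition on the dynamics it is also unique on the orthant, within a class of linear growth. For separated prices we find a necessary and sufficient condition for the original equation, with its state constraint boundary inequality, to hold for all dynamics with finite value.

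We give a competitive Lotka-Volterra system which meets all the original hypotheses, but for which the original equation fails and the original Markov chain approximation has the wrong limit. For separated prices, a modified chain converges to the value function on every box.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The manager of an ecosystem often acts on several species at once. In a fishery, for instance, one stock may be removed while a more valuable competitor is released. The price of a species can depend on the abundance of the others, so the order of these actions affects the income. One can harvest first, seed first, or do both together. This paper is about the third option.

Optimal harvesting in a random environment is a singular stochastic control problem. Density-dependent prices were studied in \cite{A00,SSZ11} for one species. Interacting species were treated in \cite{LO01}, and in \cite{ALO16} with density-dependent prices. In these models a lump harvest is paid at the price that prevails just before it, and prices do not increase with density. A lump harvest is then never better than a rapid succession of small ones, and the HJB equation is local.

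Hening, Tran, Phan and Yin \cite{HTPY} added seeding to this model. Their Theorem 2.8 states that the value function is a viscosity solution of the corresponding local equation, and their Theorem 2.14 states that a Markov chain approximation converges to the value of the problem restricted to a box. They do not address uniqueness. Hening and Tran \cite{HT20} then treated bounded harvesting or seeding rates, and seasonal and switching environments were studied in \cite{HTU22}.

Once seeding is allowed, a jump can raise some densities and lower others. Monotonicity of the prices no longer shows that such a jump can be replaced by small steps, and we will see that in general it cannot. The problem therefore has features of both singular and impulse control, and the usual theory of neither applies. The uniqueness theorem of \cite{AB06} for singular control with state constraints concerns control costs that do not depend on the state. With state-dependent costs one often integrates the price along each jump \cite{Z92,FK18}, which keeps the equation local but changes the performance function. The quasi-variational inequalities of impulse control \cite{I93,S11} rely on a fixed cost of intervention, and there is none here.

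The contributions of this paper are as follows. Throughout, the dynamics are locally Lipschitz, the prices are continuous, and seeding costs at least as much as harvesting yields.

\begin{enumerate}
\item We find a nonlocal HJB equation that the value function solves whenever it is finite, with no monotonicity of the prices. We prove uniqueness on boxes when costs and prices are uniformly separated, and on the orthant under additional growth conditions (Theorem \ref{t:main}).
\item For separated prices, we determine exactly when the nonlocal term can be dropped for all dynamics with finite value (Theorem \ref{t:crit}). We also give simple tests for this (Proposition \ref{p:prices}).
\item For separated prices, we identify the limit of the Markov chain of \cite{HTPY} and modify the chain so that it converges to the value function on each box (Theorem \ref{t:num}).
\item We give a Lotka-Volterra counterexample to Theorems 2.8 and 2.14 of \cite{HTPY} (Theorem \ref{t:ex}).
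\end{enumerate}

The proofs adapt several known tools: Soner's boundary inequality for state constraints \cite{S86}, the bump construction of Perron's method \cite{I87}, perturbation by a strict supersolution \cite{I93}, inf-convolution \cite{CIL92}, Krylov's idea of shaking the coefficients before mollifying \cite{K00}, and the convergence argument of Barles and Souganidis \cite{BS91}.

Section \ref{s:model} presents the model and the general results. Section \ref{s:ex} contains examples with one and two species. The proofs are in the appendices.

\section{Model and Results}\label{s:model}

Let $w$ be a $d$-dimensional standard Brownian motion with its augmented natural filtration. Put $S=(0,\infty)^d$ and $\Sb=[0,\infty)^d$. Without intervention, the densities of the $d$ species follow
\begin{equation}\label{e:xi}
d\xi(t)=b(\xi(t))\,dt+\sigma(\xi(t))\,dw(t),
\end{equation}
whose generator is $\LL\phi=b\cdot\nabla\phi+\frac12\tr(\sigma\sigma'\nabla^2\phi)$. If $Y(t)$ and $Z(t)$ are the vectors of cumulative harvests and seedings, the densities become
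\begin{equation}\label{e:X}
X(t)=x+\int_0^t b(X(s))\,ds+\int_0^t\sigma(X(s))\,dw(s)-Y(t)+Z(t),
\end{equation}
with $X(0-)=x$ and $Y(0-)=Z(0-)=0$. A unit of species $i$ sells for $f_i$ and costs $g_i$ to seed. For a discount rate $\delta>0$, the performance function of \cite{HTPY} is
\begin{equation}\label{e:J}
J(x,Y,Z)=\E\int_{[0,\infty)}e^{-\delta s}\big[f(X(s-))\cdot dY(s)-g(X(s-))\cdot dZ(s)\big].
\end{equation}

\medskip\noindent\textbf{Notation.}
We write $|z|=\sum_i|z_i|$, and $\|\cdot\|$ for the Euclidean norm of a vector or a matrix. Positive and negative parts $z^\pm$ and inequalities between vectors are understood componentwise. The unit vectors are $e_i$, and $\mathbf 1=\sum_i e_i$. For $U\in(0,\infty]$ let $D=D_U=\{x\in\Sb: x_i\le U\text{ for all }i\}$.

\medskip\noindent\textbf{Control strategy.}
For $x\in D_U$, the class $\A^U_x$ consists of the adapted, right continuous, nondecreasing pairs $(Y,Z)$ for which \eqref{e:X} has a global solution in $D_U$ and the expected discounted cost of seeding is finite. The last requirement rules out $\infty-\infty$ in \eqref{e:J}. The value functions are
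$$V^U(x)=\sup_{(Y,Z)\in\A_x^U}J(x,Y,Z),\qquad V=V^\infty .$$

\begin{asm}\label{a:1}
The following conditions hold throughout the paper.
\begin{itemize}
\item[\rm(a)] The functions $b:\Sb\to\rr^d$ and $\sigma:\Sb\to\rr^{d\times d}$ are locally Lipschitz and vanish at $0$.
\item[\rm(b)] The functions $f_i,g_i$ are continuous, and $0<f_i(x)\le g_i(x)$ on $\Sb$.
\end{itemize}
\end{asm}

We call the prices \emph{separated} on $D$ if $\sup_Df_i<\inf_Dg_i$ for every $i$.

\begin{rem}
In \cite{HTPY} the prices are non-increasing and satisfy $f_i(x)<g_i(y)$ for all $x,y$, so they are separated on every bounded box. Dropping monotonicity admits net prices that rise with density, as happens when scarce animals are costly to find. On the other hand, \cite{HTPY} asks only that $b,\sigma$ be continuous and that \eqref{e:xi} be well posed. We take them locally Lipschitz, as in \cite{HT20}.
\end{rem}

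At the prices of state $x$, a displacement $z$ earns
$$\ell(x,z)=f(x)\cdot z^--g(x)\cdot z^+ .$$
A jump from $x$ to $y$ thus earns $c(x,y)=\ell(x,y-x)$. Let
$$H(x,q)=\max_i\max\{f_i(x)-q_i,\ q_i-g_i(x)\}=\max_{|z|=1}\{q\cdot z+\ell(x,z)\}.$$
The HJB equation of \cite{HTPY} is
\begin{equation}\label{e:loc}
\max\big\{(\LL-\delta)u,\ H(x,\nabla u)\big\}=0 .
\end{equation}
We add a term that measures the best gain from a jump, per unit of its size:
\begin{equation}\label{e:hjb}
\max\big\{(\LL-\delta)u,\ H(x,\nabla u),\ \NN u\big\}=0,
\end{equation}
where
$$\NN u(x)=\sup_{y\in D\setminus\{x\}}\frac{u(y)-u(x)+c(x,y)}{|y-x|}.$$
Without the denominator this supremum would always be nonnegative, and every supersolution would be a solution.

\begin{defn}
Let $u$ be continuous on $D$. A function $\phi\in C^2(\rr^d)$ \emph{touches $u$ from below} (\emph{above}) at $x$ if $u-\phi$ vanishes at $x$ and has there a local minimum (maximum) relative to $D$.
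\begin{itemize}
\item[(a)] $u$ is a \emph{supersolution} of \eqref{e:hjb} if $\NN u\le0$ on $D$ and
$$\max\{(\LL-\delta)\phi(x),\ H(x,\nabla\phi(x))\}\le0$$
whenever $\phi$ touches $u$ from below at an interior point $x$.
\item[(b)] $u$ is a \emph{subsolution} of \eqref{e:hjb} if
$$\max\{(\LL-\delta)\phi(x),\ H(x,\nabla\phi(x)),\ \NN u(x)\}\ge0$$
whenever $\phi$ touches $u$ from above at $x\in D$, boundary points included.
\end{itemize}
A \emph{viscosity solution} has both properties. For \eqref{e:loc}, omit $\NN$.
\end{defn}

The names of (a) and (b) are interchanged in \cite{HTPY}, where only interior points are tested. Note that no boundary values are prescribed.

The next assumption is not a standing one. It is used for uniqueness on the orthant and in Theorem \ref{t:crit}(b).

\begin{asm}\label{a:2}
There are $p\in\rr^d$, $\delta'\in(0,\delta)$ and $C>0$ such that $\sup_{\Sb} f_i<p_i<\inf_{\Sb} g_i$ for all $i$, and
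$$p\cdot b(x)\le\delta'\,p\cdot x+C,\qquad \|\sigma'(x)p\|\le C(1+|x|),\qquad x\in\Sb .$$
\end{asm}

For prices separated on $\Sb$, this holds for logistic and competitive Lotka-Volterra systems with linear noise. It holds for the predator-prey system of \cite[Example 3.3]{HTPY} with $p=(3,2)'$.

Our main result is the following.

\begin{thm}\label{t:main}
Let Assumption \ref{a:1} hold and let $U\in(0,\infty]$.
\begin{itemize}
\item[\rm(a)] Either $V^U\equiv\infty$ and \eqref{e:hjb} has no supersolution on $D_U$, or $V^U$ is a locally Lipschitz viscosity solution of \eqref{e:hjb} and is its smallest supersolution.
\item[\rm(b)] If $U<\infty$ and the prices are separated on $D_U$, then $V^U$ is finite and is the only viscosity solution of \eqref{e:hjb}.
\item[\rm(c)] If $U=\infty$ and Assumption \ref{a:2} holds, then $V$ is finite and is the only viscosity solution $u$ of \eqref{e:hjb} with $\sup_x(u(x)-p\cdot x)<\infty$.
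\end{itemize}
Moreover, $V^U\uparrow V$ as $U\to\infty$.
\end{thm}

Next we ask when \eqref{e:loc} is enough. The best income from moving gradually from $x$ to $y$ is
$$\rho(x,y)=\sup_\gamma\int_0^1\ell(\gamma(t),\dot\gamma(t))\,dt,$$
where $\gamma$ ranges over the Lipschitz paths in $D$ from $x$ to $y$. Consider the condition
\begin{equation}\label{e:P}
c(x,y)\le\rho(x,y)\qquad\text{for all }x,y\in D,
\end{equation}
which involves the prices only.

\begin{thm}\label{t:crit}
Let Assumption \ref{a:1} hold.
\begin{itemize}
\item[\rm(a)] If \eqref{e:P} holds on $D_U$, then parts {\rm(a)--(c)} of Theorem \ref{t:main} hold with \eqref{e:loc} in place of \eqref{e:hjb}.
\item[\rm(b)] Let $U=\infty$, let Assumption \ref{a:2} hold, and suppose that $c(x^0,y^0)>\rho(x^0,y^0)$ for some $x^0\in\Sb$ and $y^0\in S$. There is a smooth $\chi\ge0$, supported in an arbitrarily small ball around $y^0$, with the following property. For all large $K$, the value function for the drift $b+K\chi\mathbf 1$ is finite and violates the subsolution inequality for \eqref{e:loc} at some point of $\Sb$. If $x^0\in S$ and $y^0$ is close enough to $x^0$, this point lies in $S$.
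\end{itemize}
Consequently, prices that are separated on $\Sb$ satisfy \eqref{e:P} on $\Sb$ if and only if $V$ solves \eqref{e:loc} for all dynamics for which it is finite.
\end{thm}

\begin{prop}\label{p:prices}
Suppose that $f$ and $g$ are non-increasing in each variable.
\begin{itemize}
\item[\rm(a)] Condition \eqref{e:P} holds on every $D_U$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] each $f_i$ depends only on $x_i$;
\item[\rm(ii)] each $g_i$ depends only on $x_i$;
\item[\rm(iii)] $f$ and $g$ depend only on $\alpha\cdot x$, for some $\alpha\in S$.
\end{itemize}
\item[\rm(b)] Let $U=\infty$, and let the prices be separated on $\Sb$ and $C^1$ near $x^0\in S$. If for some $i\ne j$
$$\min\{|\partial_jf_i|,|\partial_ig_j|\}^2>|\partial_if_i|\,|\partial_jg_j|\quad\text{at }x^0,$$
then $c(x^0,y)>\rho(x^0,y)$ for points $y$ arbitrarily close to $x^0$.
\end{itemize}
\end{prop}

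\begin{rem}
Part (a) covers one species and constant prices, and hence all the numerical experiments of \cite{HTPY}. In these cases Theorem \ref{t:crit} confirms \eqref{e:loc} and adds uniqueness. By part (b), equation \eqref{e:loc} fails inside $S$ for some dynamics as soon as the cross-price effects exceed the own-price effects at one point.

The gap in \cite{HTPY} lies in the use of its Lemma A.1. A jump is split into a seeding leg followed by a harvesting leg, and the prices on each leg are compared with those before the jump by monotonicity. On the second leg the seeded densities have already risen, so this comparison is not available.
\end{rem}

\subsection{Numerical Scheme}
We use the Markov chain approximation method \cite{KD92}. Let $U<\infty$ be an integer multiple of $h$, and put $S_h=h\mathbb Z^d\cap D_U$ and $S_h^\circ=S_h\cap[0,U)^d$. For $x\in S_h^\circ$ and $y\in S_h\setminus\{x\}$, let $q^h(x,y)\ge0$ be rates that vanish unless $\max_i|y_i-x_i|\le h$. Set
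$$\LL^h\phi(x)=\sum_yq^h(x,y)(\phi(y)-\phi(x)),$$
and assume that
\begin{equation}\label{e:cons}
\max_{S_h^\circ}|\LL^h\phi-\LL\phi|\to0\quad\text{as }h\to0,\qquad\text{for every }\phi\in C^2(\rr^d).
\end{equation}
A \emph{diffusion step} from $x$ lasts $\Delta t^h(x)=1/\sum_yq^h(x,y)$ and leads to $y$ with probability $q^h(x,y)\Delta t^h(x)$. If all the rates vanish, it ends the process. The diffusion steps of \cite[Appendix B]{HTPY} have this form under the assumptions made there.

At $x\in S^\circ_h$ the controller chooses either a diffusion step or an instantaneous jump to some $y\in S_h\setminus\{x\}$, which earns $c(x,y)$. At the other points of $S_h$, an amount $h$ of the first species at level $U$ must be harvested. Let $V^h$ be the supremum of the expected discounted income over policies with finite expected discounted seeding cost. Let $V^h_\loc$ be the same quantity when only the jumps $y=x\pm he_i$ are allowed. The latter is the scheme of \cite{HTPY}.

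\begin{thm}\label{t:num}
Let Assumption \ref{a:1} and \eqref{e:cons} hold, and let the prices be separated on $D_U$, where $U<\infty$. Then \eqref{e:loc} has exactly one viscosity solution $V^U_\loc$ on $D_U$, and $V^U_\loc\le V^U$. As $h\to0$,
$$\max_{S_h}|V^h-V^U|\to0,\qquad\max_{S_h}|V^h_\loc-V^U_\loc|\to0 .$$
If \eqref{e:P} holds on $D_U$, the two limits agree.
\end{thm}

\section{Examples}\label{s:ex}

\subsection{Single species system}

\begin{exm}
Let $b(x)=x(r-x)$ and $\sigma(x)=sx$, with constant prices $f<g$. For all large $M$, the function $fx+M$ satisfies \eqref{e:hjb} in $S$, and only the subsolution inequality at $0$ excludes it. The function $gx+M$ is a viscosity solution on all of $\Sb$, and only the growth restriction in Theorem \ref{t:main}(c) excludes it. If instead $b(x)=\delta x$, then $qx$ is a solution for every $q\in[f,g]$. So one cannot take $\delta'=\delta$ in Assumption \ref{a:2}.
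\end{exm}

\begin{exm}
Keep the logistic dynamics, with $r\ge0$ and $2r+s^2<\delta$. Take the increasing price $f(x)=2-1/(1+x)$ and $g=3$. An immediate total harvest earns $u(x)=xf(x)$. For $x>0$ we have
$$f(x)<u'(x)<2,\qquad \LL u(x)\le(2r+s^2)x<\delta u(x).$$
Also $\NN u\le0$, because $f$ is increasing and $u'<g$. Theorem \ref{t:main}(a) gives $V=u$, and \eqref{e:loc} fails at every point of $S$.
\end{exm}

\subsection{Two-species ecosystems}
With two species, \eqref{e:loc} can fail even for non-increasing prices. Let $\delta=1$ and $\e\in[0,1/4]$, and consider
\begin{equation}\label{e:LV}
\begin{aligned}
dX_1&=\e X_1(1-X_1-X_2)\,dt+\e X_1\,dw_1-dY_1+dZ_1,\\
dX_2&=X_2(2-\e X_1-X_2)\,dt+\e X_2\,dw_2-dY_2+dZ_2 .
\end{aligned}
\end{equation}
Fix a smooth, concave, nondecreasing function $m$ on $[0,\infty)$ that equals $t$ for $t\le1$ and is constant for $t\ge2$. Put $k(t)=m(100t)/400$ and $\Gamma(t)=3-m(t)/2$, and take
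\begin{equation}\label{e:pr}
f_1(x)=1-k(x_2),\qquad f_2(x)=1,\qquad g_1(x)=2,\qquad g_2(x)=\Gamma(x_1).
\end{equation}
These prices are smooth and non-increasing, and $0<f_i\le1<2\le g_i$. All the hypotheses of \cite{HTPY} hold. For $\e>0$ the system is competitive and its noise is nondegenerate in $S$.

\begin{thm}\label{t:ex}
Consider \eqref{e:LV}--\eqref{e:pr} and let $x^*=(1/2,1/200)'$. There are $\e_0,\eta>0$ such that the following hold for all $\e\in[0,\e_0]$ and $U\in[1,\infty]$.
\begin{itemize}
\item[\rm(a)] $V^U$ is finite and violates the subsolution inequality for \eqref{e:loc} at an interior point.
\item[\rm(b)] If $(Y,Z)\in\A^U_{x^*}$, and $Y$ and $Z$ never jump at the same time, then
$$J(x^*,Y,Z)\le V^U(x^*)-\eta.$$
\item[\rm(c)] If $U<\infty$, then $V^U_\loc(x^*)\le V^U(x^*)-\eta$.
\end{itemize}
\end{thm}

Part (a) contradicts \cite[Theorem 2.8]{HTPY}. Part (c), together with Theorem \ref{t:num}, contradicts \cite[Theorem 2.14]{HTPY}. Part (b) shows that acting on one species at a time, as suggested by \cite[Principle 2.12]{HTPY}, has a positive cost in this example.

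To see the mechanism, note that from $x^*$ one wants to sell species 1 and seed species 2. Selling first makes the seeding more expensive, and seeding first lowers the sale price. A single jump avoids both losses.

\appendix

\section{Properties of Value Functions}

We treat both equations at once. Let $\KK\subset\rr^d$ be a cone containing $0$, not necessarily convex. Define $\NN_\KK$ like $\NN$, with the supremum restricted to $y-x\in\KK$ and with $\sup\emptyset=-\infty$. Let $(E_\KK)$ be equation \eqref{e:hjb} with $\NN_\KK$ in place of $\NN$. The choices $\KK=\rr^d$ and $\KK=\{0\}$ give \eqref{e:hjb} and \eqref{e:loc}. A supersolution has \emph{margin} $\eta\ge0$ if its inequalities for $H$ and $\NN_\KK$ hold with $-\eta$ in place of $0$.

We use the following standard facts.
\begin{itemize}
\item Since its subgradients lie between $f$ and $g$, a supersolution is Lipschitz on each bounded box in its domain, with a constant that depends only on the prices on that box.
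\item The minimum of two supersolutions is a supersolution. So is a locally uniform limit of supersolutions, also when the coefficients vary and converge locally uniformly \cite[Section 6]{CIL92}.
\item If $v$ is a supersolution, $\psi$ is a $C^2$ supersolution with margin $\eta$, and $0<\lambda<1$, then $(1-\lambda)v+\lambda\psi$ is a supersolution with margin $\lambda\eta$.
\end{itemize}
Also, for $\phi\in C^1$ the mean value theorem gives a point $\bar x$ between $x$ and $y$ such that
\begin{equation}\label{e:mv}
\phi(y)-\phi(x)+c(x,y)\le H(x,\nabla\phi(\bar x))\,|y-x| .
\end{equation}

\subsection{Smoothing, verification and comparison}
The first lemma smooths a supersolution up to the boundary. The error it makes in a jump is small relative to the size of the jump.

\begin{lem}\label{l:smooth}
Let $U<\infty$ and let $v$ be a supersolution of $(E_\KK)$ with margin $\eta\ge0$. There are $\Phi_\e\in C^\infty(\rr^d)$ such that, uniformly on $D$ as $\e\to0$,
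\begin{gather*}
\Phi_\e\to v,\qquad(\LL-\delta)\Phi_\e\le o(1),\\
H(x,\nabla\Phi_\e)\le-\eta+o(1),\qquad\NN_\KK\Phi_\e\le-\eta+o(1).
\end{gather*}
Moreover, $v\ge0$.
\end{lem}

\begin{proof}
Let $L$ be a Euclidean Lipschitz constant of $v$, and define
$$v_\e(\bar x)=\min_{y\in D}\Big\{v(y)+\frac{\|\bar x-y\|^2}{2\e}\Big\},\qquad \bar x\in\rr^d.$$
For $\bar x\in D$ every minimizer satisfies $\|\bar x-y\|\le2L\e$, so $v_\e=v+O(\e)$ on $D$. Let $x^c$ be the center of $D$, and put
$$\kappa=(4L+4)\e/U,\qquad Tx=x+\kappa(x^c-x).$$
For small $\e$ and $x\in D$, the ball of radius $(2L+2)\e$ around $Tx$ lies in $D$. Set $\Phi_\e(x)=(v_\e*\chi_\e)(Tx)$, where $\chi_\e$ is a standard mollifier of radius $\e$. Then $\Phi_\e=v+O(\e)$ on $D$.

In the rest of the proof, $x\in D$, $\|\bar x-Tx\|\le\e$, and $y$ is a minimizer for $v_\e(\bar x)$. Then $\|y-Tx\|\le(2L+1)\e$. Hence $y$ is an interior point and $y-x=O(\e)$.

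\emph{Jumps.} Let $z\in\KK$ and $x+z\in D$. The point $y+(1-\kappa)z=T(x+z)+(y-Tx)$ lies in $D$. Using it as a competitor in the minimum gives
\begin{align*}
v_\e(\bar x+(1-\kappa)z)-v_\e(\bar x)&\le v(y+(1-\kappa)z)-v(y)\\
&\le-(1-\kappa)\big(\ell(y,z)+\eta|z|\big)\\
&\le-\ell(x,z)-(\eta-o(1))|z| .
\end{align*}
Averaging over $\bar x$ proves the bound on $\NN_\KK\Phi_\e$.

\emph{Derivatives.} The function $v_\e$ is semiconcave. It therefore has a second order Taylor expansion almost everywhere, and the singular part of its distributional Hessian is negative semidefinite \cite[Sections 6.3--6.4]{EG92}. Let $\bar x$ be a point with such an expansion. The gradient there is $q=(\bar x-y)/\e$, with $\|q\|\le2L$, and the Hessian $M$ satisfies $M\le I/\e$. For small vectors $h$ and $k$, the inequality
$$v(y+k)+\frac{\|\bar x+h-y-k\|^2}{2\e}\ge v_\e(\bar x+h)$$
becomes
\begin{equation}\label{e:jet}
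v(y+k)\ge v(y)+q\cdot k+\tfrac12\big(Mh\cdot h-\e^{-1}\|h-k\|^2\big)+o(\|h\|^2).
\end{equation}
Define a symmetric matrix $Q$ by
\begin{equation}\label{e:Q}
Qk\cdot k=\max_h\big\{Mh\cdot h-2\e^{-1}\|h-k\|^2\big\}.
\end{equation}
Since $M\le I/\e$, the maximum is attained at a point $h$ that is linear in $k$. With this choice of $h$, \eqref{e:jet} gives $v(y+k)\ge v(y)+q\cdot k+\frac12Qk\cdot k+o(\|k\|^2)$. As $v$ is a supersolution,
$$H(y,q)\le-\eta,\qquad \tfrac12\tr\big(\sigma'(y)Q\sigma(y)\big)+b(y)\cdot q\le\delta v(y).$$
The first inequality gives $H(x,(1-\kappa)q)\le-\eta+o(1)$. Since $H$ is convex in $q$, averaging proves the bound on $H(x,\nabla\Phi_\e)$.

Put $A=(1-\kappa)\sigma(x)$. Applying \eqref{e:Q} to corresponding columns of $A$ and $\sigma(y)$, we get
$$\tr(A'MA)\le\tr\big(\sigma'(y)Q\sigma(y)\big)+2\e^{-1}\|A-\sigma(y)\|^2 .$$
The last term is $O(\e)$ because $\sigma$ is Lipschitz on $D$. Therefore
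$$\tfrac12\tr(A'MA)+(1-\kappa)b(x)\cdot q-\delta v_\e(\bar x)\le O(\e).$$
The coefficients in this inequality do not depend on $\bar x$. Averaging over $\bar x$, and using the sign of the singular part of the Hessian, we obtain $(\LL-\delta)\Phi_\e(x)\le O(\e)$.

Finally, $\LL\Phi_\e(0)=0$ gives $v(0)\ge0$. Since $\nabla\Phi_\e\ge0$ on $D$ for small $\e$, we have $v\ge v(0)$.
\end{proof}

\begin{lem}\label{l:ver}
Let $U\in(0,\infty]$ and let $v$ be a supersolution of $(E_\KK)$. If $(Y,Z)\in\A^U_x$ and all jumps of $X$ lie in $\KK$, then $J(x,Y,Z)\le v(x)$.
\end{lem}

\begin{proof}
For $n>|x|$ let
$$\tau=n\wedge\inf\{t:|X(t)|+|Y(t)|+|Z(t)|\ge n\},$$
and take $\Phi_\e$ from Lemma \ref{l:smooth} on $D_{U\wedge n}$. With $Y^c,Z^c$ denoting the continuous parts, It\^o's formula on $[0,\tau)$ gives
\begin{align*}
\E e^{-\delta\tau}\Phi_\e(X(\tau-))-\Phi_\e(x)
={}&\E\int_0^\tau e^{-\delta t}\big[(\LL-\delta)\Phi_\e(X)\,dt+\nabla\Phi_\e(X)\cdot(dZ^c-dY^c)\big]\\
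&+\E\sum_{0\le t<\tau}e^{-\delta t}\big[\Phi_\e(X(t))-\Phi_\e(X(t-))\big].
\end{align*}
Since $f\le g$, the income at a jump is at most $c(X(t-),X(t))$. Insert the three inequalities of Lemma \ref{l:smooth}. The total error is at most $o(1)(\tau+|Y(\tau-)|+|Z(\tau-)|)\le2n\cdot o(1)$. Letting $\e\to0$ and using $v\ge0$, we get
$$\E\int_{[0,\tau)}e^{-\delta t}f(X(t-))\cdot dY(t)\le v(x)+\E\int_{[0,\tau)}e^{-\delta t}g(X(t-))\cdot dZ(t).$$
As $n\to\infty$ we have $\tau\uparrow\infty$, and monotone convergence finishes the proof.
\end{proof}

\begin{lem}\label{l:comp}
Let $u$ be a subsolution and $v$ a supersolution of $(E_\KK)$. Then $u\le v$ in each of the following cases.
\begin{itemize}
\item[\rm(a)] $v$ has a margin $\eta>0$, and either $U<\infty$ or $u-v\to-\infty$ at infinity.
\item[\rm(b)] $U<\infty$ and the prices are separated on $D$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Suppose that $\mu=\max_D(u-v)>0$. If $U<\infty$, put $R=U$. Otherwise choose $R$ so that $u\le v$ outside $D_{R-1}$. Take $\Phi_\e$ from Lemma \ref{l:smooth} on $D_R$, and let $u-\Phi_\e$ attain its maximum $\mu_\e$ over $D_R$ at $x_\e$. Then $\mu_\e\to\mu$, and $u(x_\e)>v(x_\e)$ for small $\e$. So $\phi=\Phi_\e+\mu_\e$ touches $u$ from above at $x_\e$, relative to $D$. We have
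$$(\LL-\delta)\phi(x_\e)\le-\delta\mu+o(1),\qquad H(x_\e,\nabla\phi(x_\e))\le-\eta+o(1).$$
The difference $u(y)-u(x_\e)$ is at most $\Phi_\e(y)-\Phi_\e(x_\e)$ for $y\in D_R$, and at most $v(y)-v(x_\e)$ for $y\in D\setminus D_R$. Hence $\NN_\KK u(x_\e)\le-\eta+o(1)$. For small $\e$ all three terms are negative, which is a contradiction.

(b) Choose $p$ with $\max_Df_i<p_i<\min_Dg_i$. By \eqref{e:mv}, the function $\psi=p\cdot x+M$ is a supersolution with positive margin if $M$ is large. Apply (a) to $(1-\lambda)v+\lambda\psi$ and let $\lambda\to0$.
\end{proof}

\subsection{Characterization of the value function}

\begin{lem}\label{l:super}
Either $V^U\equiv\infty$, or $V^U$ is a supersolution of \eqref{e:hjb}.
\end{lem}

\begin{proof}
An immediate total harvest shows that $V^U\ge0$. Two jumps at the same instant would be priced as one, so we leave a short delay when joining strategies.

Let $(Y,Z)\in\A^U_y$. The state $\hat y=X(0)$ is deterministic, and
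$$J(y,Y,Z)\le c(y,\hat y)+J_+,$$
where $J_+$ is the expected discounted income on $(0,\infty)$. Let $B$ be a closed ball in the interior of $D$, and let $\xi$ solve \eqref{e:xi} starting from its center. For $s>0$, let $\theta>0$ be the minimum of $s$ and the time at which $\xi$ reaches $\partial B$. To \emph{switch to} $(Y,Z)$ means to jump from $\xi(\theta)$ to $\hat y$ at time $\theta$, and then to use the increments of $(Y,Z)$ as functionals of $w(\theta+\cdot)-w(\theta)$. By the strong Markov property of $w$, this is admissible and has conditional expected income
$$e^{-\delta\theta}\big[c(\xi(\theta),\hat y)+J_+\big].$$

Starting from any $x\in D$, jump to the center of $B$, wait until $\theta$, and switch. Let $s\to0$, let $B$ shrink to the point $y$, and take the supremum over $(Y,Z)$. We obtain
\begin{equation}\label{e:jump}
V^U(x)\ge c(x,y)+V^U(y),\qquad x,y\in D .
\end{equation}
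Thus $V^U$ is either identically infinite or locally Lipschitz. Assume the latter, so that $\NN V^U\le0$.

Let $\phi$ touch $V^U$ from below at an interior point $x$. Taking $y=x\pm te_i$ in \eqref{e:jump} and letting $t\downarrow0$ gives $H(x,\nabla\phi(x))\le0$. Now center $B$ at $x$, with $\phi\le V^U$ on $B$, and fix $\e>0$. For each $y\in B$ choose an $\e$-optimal strategy. By continuity, $c(\cdot,\hat y)+J_+\ge V^U-2\e$ on a neighborhood of $y$. Finitely many of these neighborhoods cover $B$. Wait until $\theta$, and switch to the strategy of the first neighborhood that contains $\xi(\theta)$. Letting $\e\to0$ gives
$$\phi(x)=V^U(x)\ge\E e^{-\delta\theta}V^U(\xi(\theta))\ge\E e^{-\delta\theta}\phi(\xi(\theta)).$$
Apply Dynkin's formula, divide by $s$, and let $s\to0$. This yields $(\LL-\delta)\phi(x)\le0$.
\end{proof}

\begin{lem}\label{l:bump}
For each of the equations \eqref{e:loc} and \eqref{e:hjb}, a smallest supersolution is also a subsolution.
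\end{lem}

\begin{proof}
We give the proof for \eqref{e:hjb}. For \eqref{e:loc}, omit everything about jumps. Let $u$ be the smallest supersolution. Suppose that $\phi$ touches $u$ from above at $x^0\in D$, and that all three terms in the subsolution inequality are at most $-2\eta<0$. Write $B_r=\{x\in D:\|x-x^0\|\le r\}$. After adding $\|x-x^0\|^4$ to $\phi$, we can fix $r>0$ such that, for all $x,\bar x\in B_r$,
$$\phi(x)\ge u(x)+\|x-x^0\|^4,\qquad(\LL-\delta)\phi(x)\le-\eta,\qquad H(x,\nabla\phi(\bar x))\le0 .$$
For $0<s<r/2$ put $\tilde u=\min\{u,\phi-s^4\}$ on $B_r$, and $\tilde u=u$ elsewhere. Then $\tilde u=u$ outside $B_s$, so $\tilde u$ is continuous. If $\delta s^4\le\eta$, it is a supersolution of \eqref{e:loc}.

We claim that, for small $s$, $\tilde u(y)+c(x,y)\le\tilde u(x)$ for all $x,y\in D$. If $\tilde u(x)=u(x)$, this follows from $\tilde u\le u$. Otherwise $x\in B_s$ and $\tilde u(x)=\phi(x)-s^4$. For $y\in B_r$ the claim then follows from \eqref{e:mv}. For $y\notin B_r$, continuity of the prices gives
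$$c(x,y)\le c(x^0,y)+\eta|y-x^0|+Cs$$
for small $s$, uniformly in $y$. Since $\NN u(x^0)\le-2\eta$ and $|y-x^0|\ge r$,
$$u(y)+c(x,y)\le u(x^0)-\eta r+Cs\le\phi(x)-s^4$$
for small $s$. This proves the claim. So $\tilde u$ is a supersolution with $\tilde u(x^0)<u(x^0)$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Lemma \ref{l:ver}, every supersolution dominates $V^U$. Lemmas \ref{l:super} and \ref{l:bump} then give (a).

The functions $V^U$ increase with $U$ to a limit $\bar V\le V$. If $\bar V\equiv\infty$, then $\bar V=V$. Otherwise the uniform Lipschitz bounds make the convergence locally uniform. Then $\bar V$ is a supersolution on $\Sb$, and so $\bar V\ge V$.

In (b) and (c), a function $p\cdot x+M$ with $p$ strictly between the prices and $M$ large is a supersolution; in (c) we take the $p$ of Assumption \ref{a:2}. Hence $V^U\le p\cdot x+M$, and $V^U$ is a solution. Uniqueness in (b) follows from Lemma \ref{l:comp}(b).

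For (c), let $u$ be a solution with $u-p\cdot x$ bounded above. Then $u\ge V$ by (a). Choose $\vartheta>1$ such that $\bar p=\vartheta p$ still satisfies $\bar p_i<\inf g_i$. Put $\psi=\bar p\cdot x+M$, where $M\ge1$ is now so large that
$$\LL\psi\le\delta'\psi,\qquad 0\le V\le u\le\psi/\vartheta .$$
Then
$$\lambda:=\sup_{\Sb}\frac{u-V}{\psi-V}\in[0,1/\vartheta],$$
and we must show that $\lambda=0$.

For $\alpha,\e\in(0,1)$ let $\psi_\alpha=\psi-\e\psi^\alpha$. Its gradient is $(1-\e\alpha\psi^{\alpha-1})\bar p$. Since $\|\sigma'\bar p\|\le C\psi$,
\begin{align*}
(\LL-\delta)\psi_\alpha&=(1-\e\alpha\psi^{\alpha-1})\LL\psi+\tfrac{\e}{2}\alpha(1-\alpha)\psi^{\alpha-2}\|\sigma'\bar p\|^2-\delta\psi+\e\delta\psi^\alpha\\
&\le(\delta'-\delta+C\e)\psi .
\end{align*}
By \eqref{e:mv}, we can therefore fix $\e>0$, independent of $\alpha$, such that every $\psi_\alpha$ is a supersolution with positive margin. For $\mu\in(\lambda,1)$, so is $v=(1-\mu)V+\mu\psi_\alpha$. Moreover,
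$$u-v\le-(\mu-\lambda)(1-1/\vartheta)\psi+\e\psi^\alpha\to-\infty\qquad\text{as }|x|\to\infty .$$
Lemma \ref{l:comp}(a) gives $u\le v$. Letting $\mu\downarrow\lambda$ and $\alpha\uparrow1$, we find
$$u-V\le\lambda(\psi-V)-\lambda\e\psi\le\lambda(1-\e)(\psi-V).$$
Thus $\lambda\le\lambda(1-\e)$, and $\lambda=0$.
\end{proof}

\subsection{Validity of the local equation}

\begin{proof}[Proof of Theorem \ref{t:crit}]
(a) Let $v$ be a supersolution of \eqref{e:loc}, and let $\gamma$ be a path in $D$ from $x$ to $y$. Take $\Phi_\e$ from Lemma \ref{l:smooth} on a bounded box that contains $\gamma$. Then
$$\frac d{dt}\Phi_\e(\gamma)+\ell(\gamma,\dot\gamma)\le o(1)|\dot\gamma| .$$
Integrating and letting $\e\to0$ gives $v(x)\ge\rho(x,y)+v(y)$. By \eqref{e:P}, $\NN v\le0$. The two equations thus have the same supersolutions. By Lemma \ref{l:bump}, $V^U$ solves \eqref{e:loc} when it is finite. Every solution of \eqref{e:loc} also solves \eqref{e:hjb}, so uniqueness carries over.

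(b) Choose $\eta>0$ with $H(\cdot,p)\le-\eta$. Then
\begin{equation}\label{e:rho}
\rho(x,y)\le p\cdot(x-y)-\eta|x-y|,\qquad\rho(x,z)\ge\rho(x,y)+\rho(y,z).
\end{equation}
Straight paths give $\rho(y,y+z)\ge\ell(y,z)+o(|z|)$, locally uniformly in $y$. It follows that $\rho$ is continuous, and that $-\rho(x^0,\cdot)$ satisfies the supersolution inequality for $H$. Put
$$\rho_0=\rho(x^0,y^0),\qquad\beta=c(x^0,y^0)-\rho_0>0,\qquad r_0=\frac2\eta\big(p\cdot(x^0-y^0)-\rho_0\big),$$
and define
$$\zeta(y)=-(1-\lambda)\rho(x^0,y)+\lambda p\cdot(y-x^0).$$
Here $\lambda\in(0,1/2]$ is so small that $-\zeta(y^0)<\rho_0+\beta/4$. We have $\zeta(x^0)=0$, and by \eqref{e:rho},
\begin{equation}\label{e:zeta}
\zeta(y)\ge p\cdot(y-x^0)+\eta|y-x^0|/2 .
\end{equation}
Fix $R>|x^0|+|y^0|+r_0+1$. Apply Lemma \ref{l:smooth} on $D_R$, with zero drift and noise, to $\zeta$ plus a large constant. We get a smooth $\Phi$ such that $|\Phi-\zeta|\le\beta/4$ and $H(y,\nabla\Phi(y))<0$ on $D_R$.

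Let $V_K$ be the value function for the drift $b+K\chi\mathbf 1$, and put $u_K=V_K-V_K(y^0)$. The new drift satisfies Assumption \ref{a:2}, so $V_K$ is finite. The Lipschitz constant of $u_K$ on $D_R$ depends on neither $K$ nor $\chi$. Hence, on any small enough closed ball $B\subset S\cap D_R$ around $y^0$, and for all $K$ and $\chi$,
\begin{equation}\label{e:B}
u_K-\zeta\le\rho_0+\beta/4,\qquad u_K(y)<p\cdot(y-y^0)+\beta/4 .
\end{equation}
Take a smooth $\chi\ge0$ that is supported in the interior of $B$ and equals $1$ near $y^0$.

We first show that $V_K(y^0)\to\infty$. For a large constant $A$, independent of $K$, the minimum of $V_K+A\|\cdot-y^0\|^2$ over $B$ is attained at a point $y_K$ with $\chi(y_K)=1$. The resulting test function has Hessian $-2AI$, and its gradient at $y_K$ lies between $f(y_K)$ and $g(y_K)$. The supersolution inequality gives $\delta V_K(y_K)\ge K|f(y_K)|-C$. So $V_K\to\infty$ uniformly on $D_R$.

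Next let $\psi_K(y)=V_K(y^0)+p\cdot(y-y^0)+\beta/4$. For large $K$ we have $(\LL-\delta)\psi_K\le0$ outside $B$, where the drift is unchanged. By \eqref{e:B}, $V_K<\psi_K$ near $B$. Hence $\min\{V_K,\psi_K\}$ is a supersolution of \eqref{e:hjb} for the new drift, and $V_K\le\psi_K$ by Theorem \ref{t:main}(a). Together with \eqref{e:zeta}, this gives
$$u_K(y)-\zeta(y)\le\rho_0+\beta/4\qquad\text{if }|y-x^0|\ge r_0 .$$
On the other hand, $u_K(x^0)-\zeta(x^0)\ge\rho_0+\beta$ by \eqref{e:jump}. The maximum of $u_K-\Phi$ over $D_R$ is therefore attained at a point $x_K\notin B$ with $|x_K-x^0|<r_0$. A vertical translate $\phi$ of $\Phi$ touches $V_K$ from above there. We have $H(x_K,\nabla\phi(x_K))<0$, and
$$(\LL-\delta)\phi(x_K)=\LL\Phi(x_K)-\delta V_K(x_K)\to-\infty .$$
So the subsolution inequality for \eqref{e:loc} fails at $x_K$ for large $K$. Since $r_0\to0$ as $y^0\to x^0$, the last assertion of (b) follows.

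For the final statement of the theorem, suppose that \eqref{e:P} fails. By continuity it fails for a pair with $y^0\in S$. Apply (b) with $b=0$ and $\sigma=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:prices}]
(a) Let $z=y-x$. In case (i), move along $z^+$ and then along $-z^-$. In case (ii), use the opposite order. In case (iii), suppose first that $\alpha\cdot z^-=t\,\alpha\cdot z^+$ with $t\in[0,1]$. Move along $tz^+-z^-$, which keeps the prices fixed, and then along $(1-t)z^+$. The case $\alpha\cdot z^->\alpha\cdot z^+$ is symmetric. Each of these paths stays in $D$, harvests at prices at least $f(x)$, and seeds at costs at most $g(x)$.

(b) All derivatives below are taken at $x^0$. Let $\mu=\min\{|\partial_jf_i|,|\partial_ig_j|\}$. By hypothesis, there are $a_1,a_2>0$ such that
$$\beta:=\mu a_1a_2-\tfrac12|\partial_if_i|a_1^2-\tfrac12|\partial_jg_j|a_2^2>0 .$$
Put $y=x^0-\e a_1e_i+\e a_2e_j$. Choose $p$ and $\eta>0$ with $H(\cdot,p)\le-\eta$, so that $\ell(\cdot,z)\le-p\cdot z-\eta|z|$. It is enough to consider paths $\gamma$ from $x^0$ to $y$ whose income $I$ is at least $c(x^0,y)-\e$. These have length $O(\e)$. Put
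$$u=x^0_i-\gamma_i,\qquad v=\gamma_j-x_j^0,\qquad E=\int_0^1\Big(\dot u^-+\dot v^-+\sum_{k\ne i,j}|\dot\gamma_k|\Big)dt .$$
Separation of the prices gives
$$I\le\int f_i(\gamma)\,du-\int g_j(\gamma)\,dv-\eta E .$$
The coordinates other than $i$ and $j$ move by at most $E$. Expanding the prices at $x^0$, we get
\begin{align*}
I-c(x^0,y)\le{}&\tfrac12\e^2\big(|\partial_if_i|a_1^2+|\partial_jg_j|a_2^2\big)-|\partial_jf_i|\int v\,du-|\partial_ig_j|\int u\,dv\\
&-\eta E+O(\e E)+o(\e^2),
\end{align*}
uniformly in $\gamma$. The two integrals add up to $\e^2a_1a_2$. Each is at least $-O(\e E)$, because $u,v\ge-E$ and their negative variations are at most $E$. Hence $I-c(x^0,y)\le-\beta\e^2+o(\e^2)$, and $\rho(x^0,y)<c(x^0,y)$ for small $\e$.
\end{proof}

\subsection{The two-species example}

\begin{proof}[Proof of Theorem \ref{t:ex}]
We write $V^U_\e$ and $\LL_\e$ to show the dependence on $\e$.

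\emph{Step 1: a candidate.} Define
$$\varphi(z)=\frac34\sqrt{\frac{3z}{2-z}}\quad(0\le z\le\tfrac12),\qquad\varphi(z)=z+\frac14\quad(z\ge\tfrac12).$$
This function is concave and $C^2$ on $(0,\infty)$, with $\varphi''<0$ on $(0,1/2)$. It satisfies $z(2-z)\varphi'\le\varphi$, with equality on $(0,1/2]$. Since $\varphi'(1/50)>3$ and $\varphi'(1/2)=1$, the equation $\varphi'(a(\kappa))=\kappa$ defines a smooth function $a:[2,3]\to(1/50,1/2)$. Put
$$\Psi(z,\kappa)=\begin{cases}\varphi(a(\kappa))-\kappa(a(\kappa)-z),&z\le a(\kappa),\\ \varphi(z),&z\ge a(\kappa).\end{cases}$$
The derivatives $\Psi_z=\min\{\kappa,\varphi'(z)\}$ and $\Psi_\kappa=-(a(\kappa)-z)^+$ are Lipschitz. Also $\Psi\ge\varphi$, and hence $z(2-z)\Psi_z\le\Psi$. Let
$$W(x)=x_1-k(x_2)m(x_1)+\Psi(x_2,\Gamma(x_1)).$$
Then
\begin{align*}
\partial_1W&=1-k(x_2)m'(x_1)+\tfrac12m'(x_1)\big(a(\Gamma(x_1))-x_2\big)^+\in[f_1(x),5/4],\\
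\partial_2W&=\Psi_z(x_2,\Gamma(x_1))-k'(x_2)m(x_1).
\end{align*}
We have $m\le2$ and $0\le k'\le1/4$. Moreover, $k'$ vanishes outside $[0,1/50]$, and $\Psi_z=\kappa\ge2$ on that interval. Therefore
\begin{equation}\label{e:slope}
1\le\Psi_z(z,\kappa)-k'(z)m(t)\le\kappa\qquad\text{for }z,t\ge0,\ \kappa\in[2,3].
\end{equation}

\emph{Step 2: jumps.} Write $W(x)-W(y)=I_1+I_2+I_3$, where
\begin{align*}
I_1&=x_1-y_1-k(x_2)\big(m(x_1)-m(y_1)\big),\\
I_2&=\int_{y_2}^{x_2}\big[\Psi_z(z,\Gamma(x_1))-k'(z)m(y_1)\big]dz,\\
I_3&=\Psi(y_2,\Gamma(x_1))-\Psi(y_2,\Gamma(y_1)).
\end{align*}
From $0\le m'\le1$, from \eqref{e:slope}, and from $-1/2\le\Psi_\kappa\le0$, we get in turn
\begin{align*}
I_1&\ge f_1(x)(x_1-y_1)^+-(y_1-x_1)^+,\\
I_2&\ge f_2(x)(x_2-y_2)^+-g_2(x)(y_2-x_2)^+,\\
I_3&\ge-\tfrac14(y_1-x_1)^+ .
\end{align*}
Since $g_1=2$, the sum is at least $c(x,y)$. So $\NN W\le0$ and $H(x,\nabla W)\le0$.

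\emph{Step 3: an upper bound.} For the drift of \eqref{e:LV},
$$b_1\partial_1W\le\tfrac54\e x_1,\qquad b_2\partial_2W\le x_2(2-x_2)\partial_2W\le x_2(2-x_2)\Psi_z\le\Psi .$$
Also $W-\Psi\ge\frac{199}{200}x_1$. The gradient of $W$ is Lipschitz, and $W$ is affine in $x_i$ for $x_i\ge2$. A test function $\phi$ that touches $W$ from below at $x\in S$ thus satisfies $x_i^2\partial_{ii}\phi(x)\le C$. It follows that
\begin{equation}\label{e:LW}
(\LL_\e-1)W\le-x_1/2+C\e^2
\end{equation}
in the viscosity sense, for $\e\le1/4$. So $W+C\e^2$ is a supersolution of \eqref{e:hjb}, and $V_\e^U\le W+C\e^2$ for every $U$.

\emph{Step 4: a lower bound.} Let $\e=0$ and $x\in[0,1]^2$. In a single jump, harvest all of species 1 and move species 2 to the nearest point of $[a(\Gamma(x_1)),1/2]$. Let species 2 grow to $1/2$, and then harvest it at the rate $3/4$. During the growth $e^{-t}\varphi(X_2(t))$ is constant, and $\varphi(1/2)=3/4$. This strategy therefore earns
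$$f_1(x)x_1+\Psi(x_2,\Gamma(x_1))=W(x).$$
It stays in $[0,1]^2$, so $V^1_0\ge W$.

The functions $V^1_\e$ are uniformly bounded and uniformly Lipschitz. Each of their limit points as $\e\to0$ is a supersolution for $\e=0$, and hence is at least $V^1_0$. Since $V^1_\e\le V^U_\e\le W+C\e^2$, we conclude that
\begin{equation}\label{e:conv}
\sup_{1\le U\le\infty}\ \max_{[0,1]^2}|V^U_\e-W|\to0\qquad\text{as }\e\to0 .
\end{equation}

\emph{Step 5: conclusion.} The set $O=(0,1)\times(0,1/100)$ contains $x^*$. On it $W$ is smooth, and
$$\partial_1W=f_1+\tfrac12\big(a(\Gamma(x_1))-x_2\big)\in(f_1,g_1),\qquad\partial_2W=g_2-\tfrac14x_1\in(f_2,g_2).$$
Thus $H(x,\nabla W)<0$ on $O$, and $(\LL_0-1)W<0$ there by \eqref{e:LW}. By \eqref{e:conv}, the function $V^U_\e-W-\|\cdot-x^*\|^4$ has local maximum points that tend to $x^*$, with values that tend to $0$, uniformly in $U$. For small $\e$, both terms of \eqref{e:loc} are negative for the corresponding test function. This proves (a).

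Take $\chi\in C_c^\infty(O)$ with $\chi(x^*)=1$. By \eqref{e:LW} and the strict inequality for $H$, there is $\eta>0$ such that
$$v=W-2\eta\chi+C\e^2$$
is a supersolution of \eqref{e:loc} for every $\e\le1/4$. By \eqref{e:conv}, $v(x^*)\le V^U_\e(x^*)-\eta$ for small $\e$. Lemma \ref{l:comp}(b) gives (c).

Finally, let $\KK=\Sb\cup(-\Sb)$. If $y-x\in\KK$, monotonicity of the prices shows that the straight path from $x$ to $y$ earns at least $c(x,y)$. Integrating $H(\cdot,\nabla v)\le0$ along it gives $\NN_\KK v\le0$. The strategies in (b) have all their jumps in $\KK$, so (b) follows from Lemma \ref{l:ver}.
\end{proof}

\section{Numerical Algorithm}

\begin{proof}[Proof of Theorem \ref{t:num}]
Let $u^h$ denote $V^h$ or $V^h_\loc$, and let $\KK$ be $\rr^d$ or $\{0\}$, respectively.

\emph{Bounds.} A policy that never seeds shows that $u^h\ge0$. Take $p$ strictly between the prices on $D$. Choose $M$ so large that $\psi=p\cdot x+M$ satisfies $\LL^h\psi\le\delta\psi$ for all small $h$. For any action at $x$, the income plus the expected discounted value of $\psi$ after the action is at most $\psi(x)$. Summing over the steps gives $u^h\le\psi$.

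By conditioning on the first step, $u^h(x)$ is the largest of the values of the actions allowed at $x$. A jump to $y$ has the value $c(x,y)+u^h(y)$. A diffusion step has the value
$$e^{-\delta\Delta t^h(x)}\big(u^h(x)+\Delta t^h(x)\LL^hu^h(x)\big),$$
which is read as $0$ if all rates vanish.

The jumps to neighboring points show that the functions $u^h$ are uniformly Lipschitz on $S_h^\circ$. Any other point reaches $S_h^\circ$ in at most $d$ forced steps, and each step changes the value by $O(h)$. So every sequence $h\to0$ has a subsequence along which $\max_{S_h}|u^h-u|\to0$, for some Lipschitz $u\ge0$ on $D$. We show that $u$ solves $(E_\KK)$.

\emph{Supersolution.} For $\KK=\rr^d$, the inequality $\NN u\le0$ follows by passing to the limit. Let $\phi$ touch $u$ from below at an interior point $x^0$; we may assume that the minimum is strict. Let $x_h\to x^0$ minimize $u^h-\phi$ over the lattice points of a fixed neighborhood of $x^0$. The jumps $\pm he_i$ give $H(x^0,\nabla\phi(x^0))\le0$.

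If the total rate at $x_h$ is bounded along a subsequence, then $\LL^h\phi(x_h)=O(h)$ along it. In that case $(\LL-\delta)\phi(x^0)=-\delta u(x^0)\le0$. Otherwise $\Delta t^h(x_h)\to0$, and the diffusion step gives
$$\LL^h\phi(x_h)\le\LL^hu^h(x_h)\le\frac{e^{\delta\Delta t^h(x_h)}-1}{\Delta t^h(x_h)}\,u^h(x_h).$$
By \eqref{e:cons}, we again get $(\LL-\delta)\phi(x^0)\le0$.

\emph{Subsolution.} Let $\phi$ touch $u$ from above at $x^0\in D$, with a strict maximum. Let $x_h\to x^0$ maximize $u^h-\phi$ over the lattice points of a fixed neighborhood of $x^0$. Consider an optimal action at $x_h$, forced or not. Along a subsequence, one of three cases occurs.
\begin{itemize}
\item[(i)] The action is a diffusion step. Then
$$\LL^h\phi(x_h)\ge\LL^hu^h(x_h)\ge\delta u^h(x_h),$$
also when all rates vanish. Hence $(\LL-\delta)\phi(x^0)\ge0$.
\item[(ii)] The action is a jump to $y_h\ne x_h$, and $y_h\to x^0$. By \eqref{e:mv},
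\begin{align*}
0&=u^h(y_h)-u^h(x_h)+c(x_h,y_h)\\
&\le\phi(y_h)-\phi(x_h)+c(x_h,y_h)\le\big(H(x^0,\nabla\phi(x^0))+o(1)\big)|y_h-x_h| .
\end{align*}
Hence $H(x^0,\nabla\phi(x^0))\ge0$.
\item[(iii)] The action is a jump to $y_h$, and $y_h\to y\ne x^0$. This requires $\KK=\rr^d$. In the limit $u(x^0)=c(x^0,y)+u(y)$, so $\NN u(x^0)\ge0$.
\end{itemize}

Thus $u$ solves $(E_\KK)$. By Lemma \ref{l:comp}(b) this equation has at most one solution, so the whole family converges. For $\KK=\rr^d$ the limit is $V^U$, by Theorem \ref{t:main}(b). For $\KK=\{0\}$ we obtain the existence of $V^U_\loc$ and the convergence to it. Since $V^U$ is a supersolution of \eqref{e:loc}, Lemma \ref{l:comp}(b) gives $V^U_\loc\le V^U$. Under \eqref{e:P}, equality follows from Theorem \ref{t:crit}(a).
\end{proof}

\end{document}
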